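\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
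\newcommand{\E}{\mathbb{E}}
\newcommand{\Good}{\mathrm{Good}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\Reduce}{\textnormal{\textsc{Reduce}}}

\title{Asymptotically Optimal Design of Experiments for\\
Discovering an Entire Directed Mixed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many experiments are needed to learn a directed mixed graph (DMG), the causal graph of a system with feedback and hidden confounding. An experiment \emph{isolates} a pair of variables if it targets neither of them but targets all their other parents. Let $\pi$ be the least number of experiments that isolate all pairs; it depends only on the directed edges. For every set of directed edges on $n$ variables, we prove that an error-free learner needs $\pi$ experiments under worst-case confounding. This holds even if the learner is adaptive, sees complete distributions, and is told the directed edges. We then give a learner that is told nothing about the graph and needs only $\pi+O(\pi^{2/3}\log^2 n)$ experiments. The optimum is therefore $(1+o(1))\pi$ whenever $\pi\gg\log^6 n$. We also determine the smallest feasible experiment size to within one variable. Under explicit regularity and faithfulness conditions, our learner recovers the whole DMG, including confounders on directed two-cycles, which the framework of Xu and Zhang leaves undetermined.
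\end{abstract}

\section{Introduction}
\label{sec:intro}

A causal graph records which variables act directly on which. When a system has feedback and unobserved common causes, this graph is a directed mixed graph $\cG=(\bV,\bD,\bB)$: the directed edges $\bD$ may form cycles, and the bidirected edges $\bB$ mark confounding. Observation does not determine such a graph, so one has to intervene. The design problem is to do so with few experiments, each targeting few variables.

Nonparametric designs were developed for confounding without cycles by \citet{KSB17}, and for cycles without confounding by \citet{MSGK23}. \citet{XZ25} allow both. Their main result recovers $\cG$, apart from the \emph{double-adjacent} bidirected edges (those whose endpoints are parents of each other), with
\begin{equation}
\label{eq:XZ}
2\lceil\log_2\chi(\cG^{obs})\rceil+\sum_k\zeta_k+cc(\cG^{uc})+2\chi_s(\cG^u)
\end{equation}
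experiments. Here $\chi(\cG^{obs})$ is the chromatic number of the graph of observationally inseparable pairs, and $\zeta_k$ is the largest size of a strongly connected component (SCC) at depth $k$. The last two terms involve the skeleton $\cG^u$ of $\bD$: $cc(\cG^{uc})$ is the edge clique cover number of its complement, and $\chi_s(\cG^u)$ is its strong chromatic index.

Three gaps remain. Double-adjacent edges are not recovered. The accompanying lower bounds concern only conditional-independence (CI) tests, although the algorithm uses more, and no lower bound covers the last term. Finally, \eqref{eq:XZ} can be far from the truth on a given graph: it exceeds $n=|\bV|$ on a directed cycle, where $O(\log n)$ experiments suffice.

We address all three with one parameter. Write $\partial\{X,Y\}$ for the set of parents of $X$ or $Y$ other than $X$ and $Y$. An experiment isolates $\{X,Y\}$ if it targets all of $\partial\{X,Y\}$ and neither $X$ nor $Y$. Let $\pi$ be the least number of experiments that isolate every pair, and let $\pi_M$ be the same number for experiments of size at most $M$. Let $\mu=\max|\partial\{X,Y\}|$. Table~\ref{tab:main} summarizes the results.

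\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c}
\hline
\textbf{Quantity} & \textbf{Lower bound} & \textbf{Upper bound}\\
\hline
Total number of experiments & $\pi$ & $\pi+O(\pi^{2/3}\log^2 n)$\\
Max experiment size & $\mu$ & $\mu+1$\\
Number of experiments of size $\le M$ & $\pi_M$ & $\pi_M+{}$cost of the directed step\\
\hline
\end{tabular}
\caption{Bounds for learning the entire DMG, valid for every $\bD$. The lower bounds are Corollary~\ref{cor:lower}. The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:bounded}.}
\label{tab:main}
\end{table}

Our contributions are the following.
\begin{itemize}
\item \textbf{A lower bound for every directed structure.} For each $\bD$ there is one model on which every correct learner must isolate all pairs, whatever use it makes of the distributions (Theorem~\ref{thm:lower}).

\item \textbf{A design with the optimal leading constant.} The directed edges can be learned with $O(\pi^{2/3}\log^2 n)$ experiments, regardless of the number and size of the SCCs (Theorem~\ref{thm:directed}). Then $\pi$ more experiments complete the graph.

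\item \textbf{Double-adjacent edges.} We give a nonparametric test for confounding on a two-cycle (Lemma~\ref{lem:test}). Even with the directed stage of Xu and Zhang unchanged, it yields the whole graph with at least $\chi_s(\cG^u)$ fewer experiments than \eqref{eq:XZ} (Corollary~\ref{cor:dominate}).

\item \textbf{Nearly optimal experiment size.} Size $\mu$ is necessary and size $\mu+1$ is sufficient. On a directed path or cycle this is at most $3$, whereas the bounded design of Xu and Zhang requires $M=n-1$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:unbounded} and~\ref{sec:bounded} give the designs without and with a size limit. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}

\subsection{Causal structure learning without experimental design}

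Simple structural causal models and their Markov properties are developed by \citet{FM17} and \citet{BFPM21}. Observational CI information determines their graphs only up to Markov equivalence \citep{MC20}. The discrete identity in our two-cycle test is a two-variable form of the factorization behind the Markov property of discrete feedback models \citep{PD96,FM17}. For continuous variables, \citet{Mat08} studies simultaneous equations that can be inverted for their disturbances. Our continuous identity allows disturbances of any dimension and needs no such inversion.

\subsection{Causal structure learning with experimental design}

\textbf{Upper bounds.} For acyclic graphs of degree $d$, \citet{KSB17} use $O(d\log^2n+d^2\log n)$ experiments. The do-see test, the use of dense random targets, and the idea of isolating many pairs at once through independent sets and induced matchings come from their paper. \citet{AKMM20} give a bound in terms of a collider parameter. \citet{MSGK23} and \citet{XZ25} treat cycles by intervening on all but one vertex of an SCC. For linear models, \citet{HEH12} recover cycles and confounders together. Recent work characterizes equivalence under hard interventions for acyclic graphs \citep{ZEK25} and learns maximal ancestral graphs from single-target interventions \citep{HPL26}. Our directed step adapts a device from property testing, namely enumerating the colorings of a small sample and extending each to the whole graph \citep{GGR98}.

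\textbf{Lower bounds.} Graph-by-graph guarantees are known for unconfounded acyclic graphs \citep{CSB22}. The closest result to our lower bound is the lemma of \citet{XZ25} that CI tests may be unable to detect a \emph{non-adjacent} bidirected edge until its endpoints are isolated. We extend this to all pairs and all tests. \citet{ABDK18} prove a covering requirement of a similar kind for learning distributions on a known acyclic graph. Parity constructions are a standard tool in non-identifiability proofs \citep{SP06}.

\section{Preliminaries and Problem Description}
\label{sec:prelim}

\subsection{Graph Definitions}

Let $\cG=(\bV,\bD,\bB)$ be a DMG on $n\ge2$ vertices without self-loops. We write $[X,Y]$ for a bidirected edge, $Pa(X)$ for the parents of $X$, and $Anc(X)$ for its ancestors, including $X$. Both extend to sets by union. Put $\partial\bA=Pa(\bA)\setminus\bA$, $\Delta=\max_X|Pa(X)|$ and $\lambda=\lceil\log_2n\rceil$. A set $\bA$ is \emph{ancestral} if $\partial\bA=\varnothing$, and \emph{independent} if it spans no directed edge. A \emph{two-cycle} is a pair with $X\to Y$ and $Y\to X$.

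\subsection{Generative Model and Experiments}

A structural causal model (SCM) has equations $X=f_X(Pa(X),\bU^X)$ for $X\in\bV$. The $\bU^X$ are subsets of a family of mutually independent exogenous variables, and $[X,Y]\in\bB$ exactly when $\bU^X\cap\bU^Y\ne\varnothing$. As in \citet{XZ25}, an exogenous variable may enter any number of equations. All SCMs are \emph{simple}: almost surely, every subset of the equations has a unique, measurable solution for all values of the remaining variables.

An \emph{experiment} on $\bI\subseteq\bV$ replaces the equation of each $X\in\bI$ by $X=\xi_X$. The $\xi_X$ are independent, with fixed full-support laws that we take to be uniform on finite domains. Vertices outside $\bI$ are \emph{free}. The graph $\cG_{\bar\bI}$ of the new model lacks all edges with an arrowhead in $\bI$.

We work with exact distributions. An experiment returns the joint law $P_{do(\bI)}$ and, as do-see tests presuppose, the law of the free variables for each imposed value of $\bI$. We count $\bI=\varnothing$ as an experiment. If it is free of charge, our lower bounds on the number of experiments drop by at most one.

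Solving the equations of the ancestors of a free vertex $Y$ shows that
\begin{equation}
\label{eq:nonanc}
X\in\bI\setminus Anc_{\cG_{\bar\bI}}(Y)\quad\Longrightarrow\quad X\text{ and }Y\text{ are independent in }P_{do(\bI)}.
\end{equation}

\subsection{$d$-separation and $\sigma$-separation}

Consider a path between $S$ and $R$ whose colliders all lie in $Anc(\bZ\cup\{S,R\})$. It is \emph{$d$-open} given $\bZ$ if no non-collider lies in $\bZ$. It is \emph{$\sigma$-open} if each non-collider in $\bZ$ points, along the path, only to vertices of its own SCC. A $d$-open path is $\sigma$-open, and a $\sigma$-open path stays within $Anc(\bZ\cup\{S,R\})$. Separation means that no path is open.

In a simple SCM, $\sigma$-separation implies CI. If all variables are discrete, so does $d$-separation \citep[Theorem~6.3]{BFPM21}. \citet{XZ25} work in two scenarios: CI is equivalent to $d$-separation (\emph{Scenario~1}) or to $\sigma$-separation (\emph{Scenario~2}). As in their proofs, this is understood to hold in every experiment.

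\subsection{Isolation and the Pair Test}

\begin{definition}[Pair-isolating system]
An experiment $\bI$ \emph{isolates} $\bA$ if $\partial\bA\subseteq\bI$ and $\bA\cap\bI=\varnothing$. A collection $\cI$ is a \emph{pair-isolating system} if each pair of vertices is isolated by one of its members. We write $\pi=\pi(\bD)$ for the least size of such a system, and $\pi_M$ for the least size when all members have at most $M$ elements. Thus $\pi_M$ is finite exactly when $M\ge\mu:=\max_{X\ne Y}|\partial\{X,Y\}|$.
\end{definition}

\begin{proposition}
\label{prop:pi}
We have $\max\{\Delta,cc(\cG^{uc})\}\le\pi\le cc(\cG^{uc})+\chi_s(\cG^u)$ and $\pi=O((\Delta+1)^2\log n)$.
\end{proposition}

\begin{proof}
If $X\to Y$ and $\bI$ isolates $\{X,Y\}$, then $X$ is the only free parent of $Y$. Hence $\pi\ge\Delta$.

The number $cc(\cG^{uc})$ is the least number of independent sets covering all non-adjacent pairs of $\cG^u$. The single vertices isolated by $\bI$ form an independent set, which contains every non-adjacent pair isolated by $\bI$. Hence $\pi\ge cc(\cG^{uc})$.

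The number $\chi_s(\cG^u)$ is the least number of induced matchings covering the edges of $\cG^u$. If $\bA$ is independent, then $\partial\bA$ isolates every pair in $\bA$. If $\bA$ is the vertex set of an induced matching, then $\partial\bA$ isolates every matched pair. This gives the first upper bound.

For the second, follow \citet{Alon86} and leave each vertex free independently with probability $q=1/(2\Delta+2)$. A given pair is isolated with probability at least $q^2(1-q)^{2\Delta}\ge q^2/e$. Repeat $\lceil2eq^{-2}\ln n\rceil$ times and take a union bound.
\end{proof}

Fix a pair $\{X,Y\}$ and a value $z$ of $\partial\{X,Y\}$. The two equations become $x=f(y)$ and $y=g(x)$, for the random functions
\[
f(y)=f_X(y,z,\bU^X),\qquad g(x)=f_Y(x,z,\bU^Y),
\]
where arguments that are not parents are ignored. Let $K_z(\cdot\mid y)$ be the law of $f(y)$, let $L_z(\cdot\mid x)$ be the law of $g(x)$, and let $Q_z$ be the law of the solution $(X,Y)$. Experiments isolating $\{X\}$, $\{Y\}$ and $\{X,Y\}$ reveal $K$, $L$ and $Q$, respectively.

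\begin{definition}[Regular two-cycle]
\label{def:regular}
A two-cycle is \emph{regular} in either of two cases.
\begin{itemize}
\item[(a)] One of its two variables has a countable domain.
\item[(b)] Both variables are real, and the following hold for every $z$. The functions $f$ and $g$ are almost surely continuous. The distribution functions $F_X(\cdot\mid y)$ of $f(y)$ and $F_Y(\cdot\mid x)$ of $g(x)$ are continuous and strictly increasing. Almost surely $x-f(g(x))$ changes sign at its unique zero, in a direction that is not random.
\end{itemize}
\end{definition}

The sign condition holds if $f\circ g$ is a contraction, if $f\circ g$ is nonincreasing (negative feedback), and in every simple linear model.

\begin{definition}[Pair test]
\label{def:test}
A pair \emph{passes} if the relevant statement below holds for all $z$.
\begin{itemize}
\item[(i)] Not a two-cycle, labeled so that $Y\notin Pa(X)$: $\;Q_z(dx,dy)=K_z(dx)\,L_z(dy\mid x)$.
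\item[(ii)] A two-cycle with $X$ countable: $\;Q_z(\{x\}\times E)=\int_EK_z(\{x\}\mid y)\,L_z(dy\mid x)$ for all $x$ and all measurable $E$.
\item[(iii)] A regular real two-cycle: $\;F_X(X\mid Y)$ and $F_Y(Y\mid X)$ are independent under $Q_z$.
\end{itemize}
\end{definition}

Lemma~\ref{lem:test} will show that unconfounded pairs always pass.

\subsection{Problem Description}

We call a simple SCM \emph{admissible} if it satisfies three conditions.
\begin{itemize}
\item[(A1)] If $X\to Y$, $X\in\bI$ and $Y\notin\bI$, then $X$ and $Y$ are dependent in $P_{do(\bI)}$.
\item[(A2)] Every pair in $\bB$ that is not a two-cycle fails the pair test.
\item[(A3)] Every two-cycle is regular, and it fails the pair test if it belongs to $\bB$.
\end{itemize}
Either scenario implies (A1), and also (A2) for non-adjacent pairs. For pairs joined by one directed edge, (A2) is the validity of the do-see test, on which \citet{KSB17} and \citet{XZ25} also rely. Only (A3) is new, and we use it only to decide double-adjacent edges.

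\begin{remark}
\label{rem:A3}
Some condition like (A3) is unavoidable, since a shared exogenous variable could consist of two independent coordinates, one read by each equation. The condition is mild in familiar models.

In case (b), suppose that each equation is strictly increasing in one real disturbance, $\varepsilon_X$ or $\varepsilon_Y$, as with additive noise. Then $F_X(X\mid Y)$ and $F_Y(Y\mid X)$ are the probability integral transforms of $\varepsilon_X$ and $\varepsilon_Y$. So the pair fails exactly when the disturbances are dependent.

For discrete variables, suppose that $K_z(x_0\mid y_0)$ and $L_z(y_0\mid x_0)$ are below $1$. Perturb the model by letting the confounder set $(X,Y)=(x_0,y_0)$ with probability $\epsilon$. The two sides of (ii) at $(x_0,y_0)$ then differ by a polynomial in $\epsilon$ of degree exactly two. So the pair fails for all but at most two values of $\epsilon$.
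\end{remark}

A \emph{learner} chooses experiments adaptively, possibly at random, and outputs a DMG. It is \emph{error-free} if on each admissible SCM it outputs $\cG$ with probability one. We ask how many experiments, and how large, such a learner needs in the worst case over admissible SCMs with a given directed part $\bD$.

\section{Lower Bounds on $\max_{\bI\in\cI}|\bI|$ and $|\cI|$}
\label{sec:lower}

Fix any $\bD$. We build a model $\cM$ in which all pairs are confounded and, for each pair, a model $\cM_{XY}$ in which only $[X,Y]$ is missing. The two will agree on every experiment that does not isolate $\{X,Y\}$. The same $\cM$ has to serve for all pairs, and all the models have to be faithful.

\subsection{Construction of the Models}

Each variable is a string of bits, and each model is a product of independent \emph{blocks}. In a block, a vertex \emph{displays} zero or more bits, computed from noise and from bits that its parents display in that block.

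A \emph{key} for $\{X,Y\}$ supplies a bit $k_X$ to $X$ and a bit $k_Y$ to $Y$, without displaying them. There are four kinds. Below, $u$ and $v$ are independent fair bits and $N\notin\{X,Y\}$.
\begin{itemize}
\item[(K1)] An arbitrary $N$ displays $u\oplus v$. Set $k_X=u$ and $k_Y=v$.
\item[(K2)] A parent $N$ of $X$ displays $u\oplus v$. Set $k_X$ to the bit displayed by $N$ plus $u$ modulo two, and set $k_Y=v$. The roles of $X$ and $Y$ may be exchanged.
\item[(K3)] A common parent $N$ displays $u$. Both $k_X$ and $k_Y$ copy the bit displayed by $N$.
\item[(K4)] \emph{The hidden key.} Fix a partition $\partial\{X,Y\}=\bP_X\sqcup\bP_Y$ with $\bP_X\subseteq Pa(X)$ and $\bP_Y\subseteq Pa(Y)$. Each $N\in\partial\{X,Y\}$ displays a noise bit $u_N$. The noise of $X$ is a table $t_X:\{0,1\}^{\bP_X}\to\{0,1\}$, and $k_X$ is its entry at the bits displayed by $\bP_X$. Define $t_Y$ and $k_Y$ likewise. The \emph{marked} entry of each table is the one at the complemented noise bits $(1-u_N)_N$. When the key is \emph{off}, all $u_N$ and all table entries are independent and fair. When it is \emph{on}, this law is conditioned on the two marked entries being equal.
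\end{itemize}

\begin{lemma}
\label{lem:key}
The hidden key for $\{X,Y\}$ has the following properties, for all values imposed on $\bI$.
\begin{itemize}
\item[(a)] If $\bI$ does not isolate $\{X,Y\}$, then the displayed bits and the key bits of free vertices have the same joint law whether the key is on or off.
\item[(b)] If $\bI$ isolates $\{X,Y\}$ and the key is on, then $k_X$ and $k_Y$ are fair, and they agree with probability $\frac12+2^{-|\partial\{X,Y\}|-1}$.
\item[(c)] Any two vertices other than the pair $\{X,Y\}$ itself read independent noise.
\end{itemize}
\end{lemma}

\begin{proof}
If either marked entry is omitted, the $u_N$ and the remaining entries are independent and fair in both versions. In particular this is so when a whole table is omitted, which gives (c).

For (a), if $X$ or $Y$ is targeted, then its table is not read. Otherwise some $N\in\partial\{X,Y\}$ is free. It displays $u_N$ and not $1-u_N$, so again one marked entry is not read.

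In (b), both marked entries are read exactly when the $u_N$ complement the imposed bits. This has probability $2^{-|\partial\{X,Y\}|}$. In all other cases $k_X$ and $k_Y$ are independent.
\end{proof}

A \emph{wire} runs along a directed path. Its first vertex displays a fresh fair bit, and each interior vertex displays a copy of its predecessor's bit. The wire \emph{delivers} to the last vertex the bit of that vertex's predecessor. A wire of length zero displays nothing and delivers $0$. Different wires use different bits. We include one block for each choice of the following data.
\begin{itemize}
\item \emph{Type I:} two wires ending at the same vertex $X$, not both of length zero. If they deliver $a$ and $b$, then $X$ displays $a\oplus b$.
\item \emph{Type II:} a key for a pair $\{X,Y\}$, a wire ending at $X$, and a wire ending at $Y$. If they deliver $a$ and $b$, then $X$ displays $k_X\oplus a$ and $Y$ displays $k_Y\oplus b$.
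\end{itemize}
No equation reads these final bits. In $\cM$ all hidden keys are on. In $\cM_{XY}$ the hidden keys for $\{X,Y\}$ are off and all others are on.

\begin{lemma}
\label{lem:models}
The models $\cM$ and $\cM_{XY}$ can be realized as finite-valued simple SCMs with directed part $\bD$. In $\cM$ all bidirected edges are present, and in $\cM_{XY}$ all except $[X,Y]$. Both satisfy (A2) and (A3). They give the same result in every experiment that does not isolate $\{X,Y\}$.
\end{lemma}

\begin{proof}
The bits of a block can be ordered so that each depends only on noise and earlier bits. Hence the models are simple. Only edges of $\bD$ are used, and the blocks of type I use all of them.

For $\cM$, collect all noise into one exogenous variable read by every vertex. For $\cM_{XY}$, let $\eta_N$ be the total noise read by $N$. In each block the noise of $X$ is independent of that of $Y$. Indeed, $u$, $v$ and $u\oplus v$ are pairwise independent; wires, (K3) and switched-off keys use private noise; and Lemma~\ref{lem:key}(c) covers the other hidden keys. So $\eta_X$ and $\eta_Y$ are independent. Take as exogenous variables $\eta_X$, $\eta_Y$, and a third variable from which the other $\eta_N$ are generated according to their conditional law. Let $X$ read only $\eta_X$, let $Y$ read only $\eta_Y$, and let all other vertices read all three. This gives the stated graph.

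On finite domains every two-cycle is regular, and the test of a pair reads $Q_z(x,y)=K_z(x\mid y)L_z(y\mid x)$. Both sides are products over blocks. Suppose that a pair whose hidden keys are on passes. Consider its block with a hidden key and two wires of length zero. Fix the coordinates in all other blocks at a point where their $Q$-factors are positive. Then, in the chosen block, $Q_z$ is proportional to $K_zL_z=1/4$. This contradicts Lemma~\ref{lem:key}(b), so (A2) and (A3) hold.

The last claim follows from Lemma~\ref{lem:key}(a), block by block.
\end{proof}

\begin{lemma}
\label{lem:faithful}
Take any of these models and any experiment $\bI$. Suppose that $S$ and $R$ are independent given $\bZ$ in $P_{do(\bI)}$. Then they are $d$-separated by $\bZ$ in $\cG_{\bar\bI}$. They are also $\sigma$-separated, unless $S\to X\rightleftarrows Y\leftarrow R$ for some free $X,Y\in\bZ$. In particular, the models are admissible and satisfy Scenario~1.
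\end{lemma}

\begin{proof}
The blocks remain independent in the experiment, so the assumed CI holds within each block. Put $\bO=\bZ\cup\{S,R\}$ and $\bA=Anc_{\cG_{\bar\bI}}(\bO)$. An \emph{anchor} of $S$ is a free vertex of $\bO$ that is reached from $S$ by a directed path in $\cG_{\bar\bI}$ with no interior vertex in $\bO$. Length zero is allowed, so a free $S$ is its own anchor. Define anchors of $R$ likewise. The wires below run along such paths, so $\bZ$ displays none of their bits.

\textbf{Case I: $S$ or $R$ has no anchor.} Say $S$ has none. Then $S\in\bI$ and no child of $S$ in $\cG_{\bar\bI}$ lies in $\bA$. So no open path starts at $S$.

\textbf{Case II: there is a common anchor $X$.} Use a block of type I. If $X\in\bZ$, then $S$ and $R$ display independent fair bits whose sum is displayed by $X$. If $X$ is $S$ or $R$, take a wire of length zero for $X$; then $X$ displays a copy of a fair bit of the other endpoint. Both contradict the CI.

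\textbf{Case III: both have anchors, but none in common.} Choose an anchor $X$ of $S$, with $X=S$ if $S$ is free. Choose an anchor $Y$ of $R$ in the same way. If $X\ne S$ then $X\in\bZ$, since $X=R$ would be a common anchor. Likewise $Y\in\bZ$ if $Y\ne R$.

Call a key for $\{X,Y\}$ \emph{active} if $k_X$ and $k_Y$ are dependent given the bits that $\bZ$ displays in the key. We claim that no key is active. Otherwise, consider the block of type II with that key and wires from $S$ to $X$ and from $R$ to $Y$. If $S=X$, then $S$ displays $k_X$. If $S\ne X$, then $S$ displays a fresh bit $a$, and $X\in\bZ$ displays $k_X\oplus a$. Conditioning on the latter leaves the law of the key unchanged and makes $a$ equal to $k_X$ plus a known bit. The same holds for $R$ and $k_Y$. So $S$ and $R$ are dependent given $\bZ$, which proves the claim.

We now apply the claim to each kind of key. By (K1), $\bZ\setminus\{X,Y\}$ has no free vertex. By (K2), $\partial\{X,Y\}\setminus\bZ$ has no free vertex. Hence $\bI$ isolates $\{X,Y\}$, and $X,Y$ are the only free vertices of $\bA$. By (K3), all common parents of $X$ and $Y$ lie in $\bZ$. By (K4) and Lemma~\ref{lem:key}(b), the model is $\cM_{XY}$. So $\bA$ spans no bidirected edge of $\cG_{\bar\bI}$.

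Consider a $\sigma$-open path from $S$ to $R$; it lies in $\bA$. If $S\ne X$, it starts with $S\to X$, because an edge $S\to Y$ would make $Y$ a common anchor. If $R\ne Y$, it ends with $Y\leftarrow R$. Targeted vertices are pairwise non-adjacent, so its part between $X$ and $Y$ is a single directed edge or has the form $X\leftarrow N\to Y$ with $N\in\bI$. The latter is blocked, since $N\in\bZ$ and $\{N\}$ is an SCC.

By symmetry, let the part be $X\to Y$. Then $S\ne X$, as $Y$ is not an anchor of $S$. So $X\in\bZ$ is a non-collider, and the path is not $d$-open. For it to be $\sigma$-open, $X$ and $Y$ must share an SCC. Since the pair is isolated, this means $Y\to X$, which in turn forces $R\ne Y$. This is the stated exception.

Finally, $d$-separation implies CI because the models are discrete and simple. So Scenario~1 holds, and (A1) follows.
\end{proof}

\subsection{Every Pair Must Be Isolated}

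\begin{theorem}
\label{thm:lower}
Fix any $\bD$. Consider a learner that may know $\bD$ and that outputs the correct graph with probability at least $1-\delta$ on each of the admissible models $\cM$ and $\cM_{XY}$. When it is run on $\cM$, its experiments form a pair-isolating system with probability at least $1-n^2\delta$.
\end{theorem}

\begin{proof}
Run the learner on $\cM$ and on $\cM_{XY}$ with the same random choices. Suppose that the first run never isolates $\{X,Y\}$. By Lemma~\ref{lem:models} and induction on the steps, the two runs coincide. The graphs differ, so at least one run fails. This event therefore has probability at most $2\delta$. Sum over the $\binom n2$ pairs.
\end{proof}

\begin{corollary}
\label{cor:lower}
For every $\bD$ there is an admissible SCM with directed part $\bD$ on which each error-free learner almost surely performs at least $\pi$ experiments, one of which has size at least $\mu$. If its experiments have size at most $M$, it performs at least $\pi_M$.
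\end{corollary}

\begin{remark}[Scenario 2]
If $\bD$ has no two-cycle, the models also satisfy Scenario~2 by Lemma~\ref{lem:faithful}. In general, add to every model one block for each configuration $S\to X\rightleftarrows Y\leftarrow R$ on four distinct vertices, adapted from an example of \citet{Spi95}. In it, $S$ and $R$ display fair bits $a$ and $b$, and $X$ and $Y$ display real numbers
\[
x=ay/2+e_X,\qquad y=bx/2+e_Y,
\]
with private standard normal noise. Experiments draw the real coordinates as independent normals. The models remain simple, keep their graphs, and agree on the same experiments as before.

Given $(a,b)$, the density of $(x,y)$ is $(1-ab/4)\varphi(x-ay/2)\varphi(y-bx/2)$, where $\varphi$ is the normal density. So the odds ratio of $a$ and $b$ given $(x,y)$ is $3/4$. This removes the exception in Lemma~\ref{lem:faithful}, and Theorem~\ref{thm:lower} holds for a family in Scenario~2. The enlarged two-cycles need not be regular, but our algorithms apply to the finite coordinates, which form an admissible SCM with the same graph.
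\end{remark}

\section{Unbounded-size Experiment Design}
\label{sec:unbounded}

Once $\bD$ is known and each single vertex has been isolated, a pair-isolating system supplies everything that the pair tests need. The main task is to reach that point with far fewer than $\pi$ experiments, without knowing $\pi$. Steps 1.1 and 1.2 use only (A1).

\subsection{Step 1.1: Identify Small Parent Sets}

For each $Y$ we keep a candidate set $\hat P(Y)$, initially $\bV\setminus\{Y\}$. After an experiment $\bI$ with $Y\notin\bI$, we delete from $\hat P(Y)$ every $X\in\bI$ that is independent of $Y$. We call $Y$ \emph{certified} if some performed experiment $\bI$ satisfies $Y\notin\bI$ and $\hat P(Y)\subseteq\bI$.

\begin{lemma}
\label{lem:cert}
\begin{itemize}
\item[(a)] If $Y$ is certified, then $\hat P(Y)=Pa(Y)$ and some performed experiment isolates $\{Y\}$.
\item[(b)] Suppose that for each $X\ne Y$ some performed experiment contains $Pa(Y)\cup\{X\}$ but not $Y$. Then $Y$ is certified.
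\end{itemize}
\end{lemma}

\begin{proof}
By (A1), we always have $Pa(Y)\subseteq\hat P(Y)$. By \eqref{eq:nonanc}, an experiment isolating $\{Y\}$ deletes all the non-parents that it targets. In (a), the certifying experiment contains $\hat P(Y)\supseteq Pa(Y)$. So it isolates $\{Y\}$ and leaves no non-parent in $\hat P(Y)$. In (b), all non-parents are deleted, and any of the given experiments then certifies $Y$.
\end{proof}

For $\bC\subseteq\bV$ and an integer $t\ge1$, the routine $\Probe(\bC,t)$ performs $\lceil22(t+2)\ln n\rceil$ independent experiments. Each leaves every vertex of $\bC$ free independently with probability $1/(t+2)$ and targets all other vertices.

\begin{lemma}
\label{lem:probe}
With probability at least $1-n^{-6}$, every $Y\in\bC$ with $|Pa(Y)\cap\bC|\le t$ is certified after $\Probe(\bC,t)$.
\end{lemma}

\begin{proof}
Fix such a $Y$ and some $X\ne Y$, and put $q=1/(t+2)$. One experiment contains $Pa(Y)\cup\{X\}$ but not $Y$ with probability at least $q(1-q)^{t+1}\ge q/e$. The probability that none does is at most $n^{-8}$. Take a union bound and apply Lemma~\ref{lem:cert}(b).
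\end{proof}

\subsection{Step 1.2: Identify Large Parent Sets}

Probing alone costs $O((\Delta+1)\log n)$, and $\Delta$ can be of order $\pi$. However, when $\pi$ is small, most vertices with many parents fall into a few independent sets.

\begin{lemma}
\label{lem:structure}
Let $T\ge\pi$ and $k\ge1$, and let $\bA$ be a set of vertices that each have at least $k$ parents. Then $\bA$ has $m=\lceil6T/k\rceil$ disjoint independent subsets, possibly empty, that together contain at least $0.95|\bA|$ vertices.
\end{lemma}

\begin{proof}
Take a pair-isolating system $\cI$ of size $\pi$. For $\bI\in\cI$, let $\bH_\bI$ consist of the vertices $Y$ such that $\bI$ isolates $\{X,Y\}$ for some parent $X$ of $Y$. This $X$ is the only free parent of $Y$. Hence $Y$ lies in at least $|Pa(Y)|$ of the sets $\bH_\bI$.

Suppose that $X\to Y$ with both ends in $\bH_\bI$. Then $X$ is the free parent of $Y$, so $\bI$ isolates $\{X,Y\}$. The free parent of $X$ must therefore be $Y$. It follows that $\bH_\bI$ induces vertex-disjoint two-cycles and isolated vertices, so it splits into two independent sets.

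We obtain a list of $2\pi$ independent sets that covers each vertex of $\bA$ at least $k$ times. Draw $m$ members independently and uniformly. A given vertex of $\bA$ is missed with probability at most $e^{-km/(2T)}\le e^{-3}<0.05$. Fix a draw that misses at most $0.05|\bA|$ vertices, intersect its members with $\bA$, and make them disjoint.
\end{proof}

The learner does not know these sets. Algorithm~\ref{alg:reduce} finds substitutes from two samples. Each coloring of the first sample proposes $m$ sets, and the second sample selects a proposal. For integers $1\le b\le2^\lambda$ and $j\ge0$, put
\begin{gather*}
T=(b/\lambda)^{3/2},\qquad k=2^jb,\qquad m=\lceil6T/k\rceil,\\
p'=\frac{2^{-3j/2}}{\lambda},\qquad p=\frac{p'}{10\ln(m+1)},\qquad
t=\lceil24p'k\rceil,\qquad\tau=\Big\lceil\frac{5(j+1)^2m}{p}\Big\rceil.
\end{gather*}
For $\bW\subseteq\bV$, let $\bW_j=\{Y\in\bW:k<|Pa(Y)|\le2k\}$. For a map $c$ from a subset of $\bW_j$ to $\{0,\dots,m\}$, define
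\begin{align*}
\bC_i(c)&=\bW\setminus Pa(c^{-1}(i)),\qquad 1\le i\le m,\\
\Good(c)&=\{Y\in\bW_j:\ Y\in\bC_i(c)\text{ and }|Pa(Y)\cap\bC_i(c)|\le\tau\text{ for some }i\}.
\end{align*}

\begin{algorithm}[ht]
\caption{$\Reduce(\bW,b,j)$, called only when $k<T$}
\label{alg:reduce}
\begin{algorithmic}[1]
\STATE Draw independent samples $\bS,\bS'\subseteq\bW$, including each vertex independently with probability $p$ and $p'$, respectively.
\STATE Run $\Probe(\bS\cup\bS',t)$.
\STATE Let $\bS_0$ and $\bS_0'$ be the sets of certified vertices in $\bS\cap\bW_j$ and $\bS'\cap\bW_j$.
\STATE Choose $c:\bS_0\to\{0,\dots,m\}$ maximizing $|\Good(c)\cap\bS_0'|$, with a fixed rule for ties.
\STATE Run $\Probe(\bC_i(c),\tau)$ for $i=1,\dots,m$.
\end{algorithmic}
\end{algorithm}

Lines 3--5 need only the parent sets of certified vertices, so the learner can execute them.

\begin{lemma}
\label{lem:reduce}
Let $k<T$. Then $\Reduce(\bW,b,j)$ performs $O((j+1)^22^{-j/2}b)$ experiments. If $T\ge\pi$, the expected number of vertices of $\bW_j$ that are certified afterwards is at least
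\[
\frac38|\bW_j|-\frac{|\bW|}{10(j+1)^2}.
\]
\end{lemma}

\begin{proof}
\textbf{Cost.} The condition $k<T$ says that $2^j<b^{1/2}\lambda^{-3/2}$. Hence $b>\lambda^3$ and
\[
p'k=2^{-j/2}b/\lambda>b^{3/4}\lambda^{-1/4}>\lambda^2.
\]
Also $m\le7T/k=7\cdot2^{-j}b^{1/2}\lambda^{-3/2}$ and $\ln(m+1)=O(\lambda)$. Thus $t=O(2^{-j/2}b/\lambda)$ and
\[
m\tau=O\big((j+1)^2\cdot4^{-j}b\lambda^{-3}\cdot2^{3j/2}\lambda^2\big)=O\big((j+1)^22^{-j/2}b/\lambda\big).
\]
The number of experiments is $O((t+m\tau)\lambda)$, as claimed.

\textbf{A good coloring exists.} Apply Lemma~\ref{lem:structure} to $\bW_j$, obtaining sets $\bA_1,\dots,\bA_m$. Define $c^*$ on $\bS\cap\bW_j$ to be $i$ on $\bA_i$ and $0$ elsewhere. Since $\bA_i$ is independent, $\bA_i\subseteq\bC_i(c^*)$.

A vertex of $\bW$ with $h$ children in $\bA_i$ lies in $\bC_i(c^*)$ with probability $(1-p)^h$, and $h(1-p)^h\le1/p$. So the expected number of edges from $\bC_i(c^*)$ to $\bA_i$ is at most $|\bW|/p$. Each vertex of $\bA_i\setminus\Good(c^*)$ receives more than $\tau$ of these edges. Therefore
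\begin{equation}
\label{eq:exists}
\E|\Good(c^*)|\ge0.95|\bW_j|-\frac{m|\bW|}{p\tau}\ge0.95|\bW_j|-\frac{|\bW|}{5(j+1)^2}.
\end{equation}

\textbf{The second sample selects well.} Let $\hat c$ be the coloring that line 4 would choose if $\bS_0=\bS\cap\bW_j$ and $\bS_0'=\bS'\cap\bW_j$. For any fixed $\bH\subseteq\bW$,
\[
\E\,e^{|\bH\cap\bS'|}=(1+(e-1)p')^{|\bH|}\le e^{2p'|\bH|}.
\]
Given $\bS$, there are $(m+1)^{|\bS\cap\bW_j|}$ colorings, and the sets $\Good(c)$ do not depend on $\bS'$. Bound the maximum of the exponentials by their sum and apply Jensen's inequality. After averaging over $\bS$, this gives
\[
\E\max_c\big(|\Good(c)\cap\bS'|-2p'|\Good(c)|\big)\le p|\bW_j|\ln(m+1)=\frac{p'|\bW_j|}{10}.
\]
By the choice of $\hat c$, and because $c^*$ depends only on $\bS$,
\[
\E|\Good(\hat c)\cap\bS'|\ge\E|\Good(c^*)\cap\bS'|=p'\,\E|\Good(c^*)|.
\]
Together with \eqref{eq:exists}, these inequalities yield
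\begin{equation}
\label{eq:select}
\E|\Good(\hat c)|\ge\frac12\Big(\E|\Good(c^*)|-\frac{|\bW_j|}{10}\Big)\ge0.425|\bW_j|-\frac{|\bW|}{10(j+1)^2}.
\end{equation}

\textbf{The probes succeed.} For $Y\in\bW_j$, the number of parents in $\bS\cup\bS'$ is binomial with mean at most $4p'k\le t/6$. By the Chernoff bound it exceeds $t$ with probability at most $2^{-t}\le n^{-24}$. By a union bound and Lemma~\ref{lem:probe}, with probability at least $1-2n^{-6}$ line 2 certifies all of $(\bS\cup\bS')\cap\bW_j$. In that event line 4 chooses $\hat c$, and line 5 certifies any given vertex of $\Good(\hat c)$ with probability at least $1-n^{-6}$. The loss from \eqref{eq:select} is thus at most $3n^{-6}|\bW_j|\le0.05|\bW_j|$.
\end{proof}

\begin{algorithm}[ht]
\caption{Learning $\bD$ (halt as soon as every vertex is certified)}
\label{alg:directed}
\begin{algorithmic}[1]
\FOR{$b=1,2,4,\dots,2^\lambda$}
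\STATE Run $\Probe(\bV,b)$.
\FOR{$16\lambda$ rounds}
\STATE $\bW\leftarrow$ the set of uncertified vertices.
\STATE Run $\Reduce(\bW,b,j)$ for every $j\ge0$ with $2^jb<(b/\lambda)^{3/2}$.
\ENDFOR
\ENDFOR
\STATE Perform the experiment $\bV\setminus\{Y\}$ for each uncertified $Y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:directed}
Under (A1), Algorithm~\ref{alg:directed} always recovers $\bD$ and isolates every single vertex. It performs $O(\omega)$ experiments, both in expectation and with probability at least $1-n^{-3}$, where
\[
\omega=\min\big\{(\Delta+1)\log n,\ \pi^{2/3}\log^2n\big\}.
\]
\end{theorem}

\begin{proof}
The last line certifies all remaining vertices, so correctness follows from Lemma~\ref{lem:cert}(a). Since $\sum_j(j+1)^22^{-j/2}$ converges, Lemma~\ref{lem:reduce} shows that the stage with parameter $b$ costs $O(b\lambda)$.

Consider the first stage with $b\ge\min\{\Delta,\pi^{2/3}\lambda\}$; it exists because $\Delta<n$. The cost up to its end is $O(\omega)$. If $b\ge\Delta$, then line 2 certifies every vertex with probability at least $1-n^{-6}$.

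Otherwise $T\ge\pi\ge\Delta$. With probability at least $1-n^{-6}$, every vertex left uncertified by line 2 has more than $b$ and at most $T$ parents. Condition on this event. In each round, the sets $\bW_j$ with $2^jb<T$ then partition $\bW$. By Lemma~\ref{lem:reduce}, a round certifies in expectation at least
\[
\Big(\frac38-\frac1{10}\sum_{j\ge0}\frac1{(j+1)^2}\Big)|\bW|\ge\frac{|\bW|}5
\]
vertices of $\bW$. After $16\lambda$ rounds the expected number of uncertified vertices is at most $n(4/5)^{16\lambda}\le n^{-4}$.

In both cases the algorithm has halted by the end of this stage with probability at least $1-n^{-6}-n^{-4}\ge1-n^{-3}$. Its cost never exceeds $O(n\lambda)$, so the bound also holds in expectation.
\end{proof}

\subsection{Step 2: Identify All Bidirected Edges}

We use one topological fact, the commutativity of the fixed point index \citep{Dold65}, in dimension one. Let $\phi,\gamma:\mathbb R\to\mathbb R$ be continuous. Suppose that $x-\phi(\gamma(x))$ has a unique zero $x_0$ and changes sign there. Then $y-\gamma(\phi(y))$ has the unique zero $\gamma(x_0)$ and changes sign there in the same direction.

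\begin{lemma}
\label{lem:test}
Suppose that $[X,Y]\notin\bB$, and that $\{X,Y\}$ is regular if it is a two-cycle. Then $\{X,Y\}$ passes the pair test.
\end{lemma}

\begin{proof}
Fix $z$. The random functions $f$ and $g$ are independent.

\textbf{Case (i).} Here $f$ does not depend on $y$. So $X$ is independent of $g$, and $Y=g(X)$.

\textbf{Case (ii).} By uniqueness of the solution, the event $\{X=x,\,Y\in E\}$ almost surely equals $\{g(x)\in E,\,f(g(x))=x\}$. Conditioning on $g(x)$ gives the identity.

\textbf{Case (iii).} We first prove the following claim.

\begin{quote}
Let $\gamma$ be a fixed continuous function. Let $\phi$ be a random continuous function such that each $\phi(y)$ has a continuous distribution function $\Phi(\cdot\mid y)$. Suppose that $x-\phi(\gamma(x))$ almost surely has a unique zero $X_0$ and changes sign there in a non-random direction. Then $H(x)=\Phi(x\mid\gamma(x))$ is monotone, and $H(X_0)$ is uniform on $(0,1)$.
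\end{quote}

Indeed, $H(x)=P(x-\phi(\gamma(x))\ge0)$. This equals $P(X_0\le x)$ if the sign changes upward, and $P(X_0\ge x)$ if it changes downward. Moreover $X_0$ has no atoms, since $P(X_0=x)=P(\phi(\gamma(x))=x)=0$. The claim follows from the probability integral transform.

Condition on $g$ and apply the claim with $\phi=f$ and $\gamma=g$. It shows that $H_g(x)=F_X(x\mid g(x))$ is monotone, and that
\[
\alpha:=F_X(X\mid Y)=H_g(X)
\]
is uniform and \emph{independent of $g$}.

For $a\in(0,1)$, let $q_a(y)$ be the $a$-quantile of $F_X(\cdot\mid y)$. It is continuous in $y$, because $f$ is almost surely continuous and each $F_X(\cdot\mid y)$ is continuous and strictly increasing. By definition $X=q_\alpha(Y)$, and $x-q_\alpha(g(x))$ has the same sign as $H_g(x)-\alpha$.

A monotone function takes only countably many values more than once, and $\alpha$ is uniform given $g$. So almost surely $x-q_\alpha(g(x))$ vanishes only at $X$ and changes sign there, in the non-random direction of Definition~\ref{def:regular}. By commutativity of the index, $y-g(q_\alpha(y))$ vanishes only at $Y$ and changes sign in that direction too.

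Now condition on $\alpha=a$, which leaves the law of $g$ unchanged. Apply the claim with $\phi=g$ and $\gamma=q_a$. For almost every $a$, the variable $F_Y(Y\mid q_a(Y))=F_Y(Y\mid X)$ is conditionally uniform. It is therefore independent of $\alpha=F_X(X\mid Y)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Learning $\bB$}
\label{alg:bidirected}
\begin{algorithmic}[1]
\REQUIRE $\bD$, and for each vertex the result of an experiment isolating it
\STATE Compute a minimum pair-isolating system for $\bD$ and perform its experiments.
\STATE Output the set of pairs that fail the pair test.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]
\label{thm:main}
Algorithms~\ref{alg:directed} and~\ref{alg:bidirected} form an error-free learner of the entire DMG. On every admissible SCM it performs at most
\[
\pi+O(\omega)\ \le\ \pi+O(\pi^{2/3}\log^2n)
\]
experiments, both in expectation and with probability at least $1-n^{-3}$. For every $\bD$, every error-free learner performs at least $\pi$ experiments on some admissible SCM with directed part $\bD$. If (A3) is dropped, the same experiments still recover all edges other than the double-adjacent bidirected ones.
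\end{theorem}

\begin{proof}
Theorem~\ref{thm:directed} provides $\bD$ and the laws $K$ and $L$ of every pair. The next $\pi$ experiments provide the law $Q$ of every pair. By Lemma~\ref{lem:test}, (A2) and (A3), a pair fails its test exactly when it lies in $\bB$. Condition (A3) enters only for two-cycles. The lower bound is Corollary~\ref{cor:lower}.
\end{proof}

Thus, for each $\epsilon\in(0,1]$, the learner uses at most $(1+\epsilon)\pi+O(\epsilon^{-2}\log^6n)$ experiments. Since $\Delta\le\pi$, it is also within a factor $O(\log n)$ of optimal for every $\bD$. There is a deterministic variant that never exceeds the earlier bound.

\begin{corollary}
\label{cor:dominate}
Consider an admissible SCM in either scenario, with observational data available as in \citet{XZ25}. Its entire DMG can be learned deterministically with
\[
2\lceil\log_2\chi(\cG^{obs})\rceil+\sum_k\zeta_k+\pi
\]
experiments. This is smaller than \eqref{eq:XZ} by at least $\chi_s(\cG^u)$.
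\end{corollary}

\begin{proof}
Steps 1.1 and 1.2 of \citet{XZ25} recover $\bD$ with at most $2\lceil\log_2\chi(\cG^{obs})\rceil+\sum_k\zeta_k$ experiments. For each $X$, one of these contains $Pa(X)$ but not $X$. Continue with Algorithm~\ref{alg:bidirected} and apply Proposition~\ref{prop:pi}.
\end{proof}

\begin{example}
On a directed path or cycle, $\sum_k\zeta_k=n$, while Proposition~\ref{prop:pi} and Theorem~\ref{thm:main} give $O(\log n)$.

Next, let each of $n/2$ sources point to each of $n/2$ sinks, and let $\bA$ be the set of sources. Then $\chi_s(\cG^u)=n^2/4$, so \eqref{eq:XZ} exceeds $n^2/2$. The experiments $\varnothing$, $\bA$ and $\bA\setminus\{X\}$ for $X\in\bA$ isolate all pairs. Hence $n/2=\Delta\le\pi\le n/2+2$, and the optimal number of experiments is $(\frac12+o(1))n$.
\end{example}

\section{Bounded-size Experiment Design}
\label{sec:bounded}

Now every experiment must have size at most $M$, where $1\le M\le n-1$. Corollary~\ref{cor:lower} forces $M\ge\mu$. For every such $M$, Algorithm~\ref{alg:bidirected} can use a system of $\pi_M$ experiments, which equals the lower bound. It remains to adapt the directed step.

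\begin{theorem}
\label{thm:bounded}
On admissible SCMs, the entire DMG can be learned without error by experiments of size at most $M$ in each of the following cases.
\begin{itemize}
\item[(a)] $M\ge\mu$, and $\bV$ is a union of $r$ ancestral sets of size at most $M+1$. The expected number of experiments is at most $\pi_M+O(r\omega)$.
\item[(b)] $M\ge\mu+1$. The expected number of experiments is at most
\[
\pi_M+O\Big(\frac{n}{n-M}\Big(\frac{en}{M}\Big)^{\Delta+1}\log n\Big).
\]
\end{itemize}
The learner need not know $\mu$, $\Delta$, $r$ or the ancestral sets.
\end{theorem}

\begin{proof}
It suffices to learn $\bD$ and isolate every single vertex within the stated additive terms.

(a) Label the vertices by distinct strings of $\lambda$ bits. For each position and each bit value, cut the set of vertices having that value into at most $\lceil n/M\rceil$ pieces of size at most $M$. Perform an experiment on each piece. For each ordered pair $(X,Y)$, some piece contains $X$ but not $Y$. By (A1) and \eqref{eq:nonanc}, the dependences from targeted to free vertices have the ancestor relation as their reflexive transitive closure. Since $r\ge n/(M+1)$, this costs $O(r\log n)$ experiments.

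The learner can now compute a smallest cover by ancestral sets of size at most $M+1$. The equations of each such set $\bA$ form a simple SCM satisfying (A1). Intersecting a pair-isolating system with $\bA$ shows that its value of $\pi$ is at most that of $\bD$. Run Algorithm~\ref{alg:directed} inside $\bA$, skipping experiments that target all of $\bA$, as these change no candidate set. If $|\bA|=1$, perform the empty experiment instead. All experiments have size at most $M$, and the expected cost is $O(\omega)$ per set.

(b) Perform uniformly random experiments of size $M$ until all vertices are certified. For $X\ne Y$, the set $Pa(Y)\cup\{X\}$ lies in $\partial\{X,Y\}\cup\{X\}$. Its size $h$ is therefore at most $\min\{M,\Delta+1\}$. An experiment contains this set and omits $Y$ with probability
\[
\frac{n-M}{n}\binom Mh\Big/\binom{n-1}h\ \ge\ \rho:=\frac{n-M}{n}\Big(\frac{M}{en}\Big)^{\Delta+1}.
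\]
By Lemma~\ref{lem:cert}(b), more than $s$ experiments are needed with probability at most $n^2e^{-\rho s}$. The expected number is thus $O(\rho^{-1}\log n)$.
\end{proof}

\begin{corollary}
For every $\bD$, the least size limit under which an error-free learner can handle all admissible SCMs with directed part $\bD$ is $\mu$ or $\mu+1$.
\end{corollary}

\begin{remark}
Whenever the bounded design of \citet{XZ25} applies, its directed stage can be used in place of ours, since it also isolates every single vertex. Its two bidirected stages are then replaced by $\pi_M$ experiments, which also decide the double-adjacent edges.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under worst-case confounding, learning a DMG requires isolating every pair of variables, and the directed edges add only $O(\pi^{2/3}\log^2n)$ experiments. This determines the optimal number of experiments, with its leading constant, for all directed structures with $\pi\gg\log^6n$. The optimal experiment size is determined to within one for all directed structures. The following questions are not settled here.
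\begin{itemize}
\item \textbf{Lower-order terms.} We do not know whether the exponent $2/3$ is optimal. For very small $\pi$, the gap between our bounds can be a factor of order $\log n$. We have not shown that the additive terms in Theorem~\ref{thm:bounded} are optimal or of lower order.
\item \textbf{Computation and samples.} We count experiments with exact distributions. Line 4 of Algorithm~\ref{alg:reduce} and the minimum covers are computed by exhaustive search.
\item \textbf{Other two-cycles.} Our test does not cover irregular two-cycles, such as those between two continuous vectors.
\item \textbf{Restricted confounding.} The lower bound uses dense confounding and exogenous variables with many children. Fewer experiments may suffice when these are excluded.
\end{itemize}

\end{document}
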